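# Limits of Learning with Influences and Synergies in Semi-Qualitative Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper examines how much data can be saved by qualitative knowledge. We consider a Boolean node with $k$ independent, uniformly distributed parents, for which an expert correctly gives the sign of every influence, additive synergy and product synergy. If the additive synergies all have the same sign, known results imply that $O(\log k)$ records suffice for any fixed mean squared error. We show that mixed signs can behave very differently. For every $\beta<1/10$ there is a constant error such that, for all large $k$ and a suitable assignment of signs, every learning method needs $2^{k^\beta}$ records in the worst case. Influences alone give the upper bound $2^{O(\sqrt k\log k)}$, so at a small fixed error the worst-case cost is $2^{k^{\Theta(1)}}$ with or without synergies. The proof builds, from a random sign matrix, a bounded function that amplifies small fluctuations while keeping all qualitative relations unambiguous.

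## 1 Introduction

A conditional probability table with $k$ Boolean parents has $2^k$ entries, and few databases can determine them all. Qualitative probabilistic networks let an expert constrain such a table through $O(k^2)$ signs [17, 18]. Several learning methods exploit signs of this kind [1, 8, 13, 19]. In their work on semi-qualitative probabilistic networks (SQPNs), de Campos and Cozman [6] proposed two methods that accept influences, additive synergies and product synergies together: constrained maximum likelihood and a constrained Imprecise Dirichlet Model (IDM). We ask how far any method that receives this information can improve on theirs. Section 2 defines the relations.

Section 3 collects what follows from earlier work, for independent uniform parents and fixed error. The constrained IDM needs on the order of $2^k$ records. Influences alone reduce this to $2^{O(\sqrt k\log k)}$ by an argument of Bshouty and Tamon [5]; lower bounds for monotone functions appear in [3, 4, 5], but they impose no synergies. When all additive synergies are negative the table is submodular, and a theorem of Feldman and Vondrák [10] brings the cost down to $O(\log k)$. The lower bounds for submodular functions require either a vanishing error [9, 11] or a distribution concentrated on few parent configurations [2]. One might therefore expect a full set of synergies, whatever their signs, to make learning inexpensive.

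We show that this is false. For every $\beta<1/10$ there is an $\varepsilon>0$ such that, for large $k$, some complete and unambiguous assignment of signs still requires $2^{k^\beta}$ records to reach mean squared error $\varepsilon$. We know of no earlier superpolynomial lower bound for signed synergies with independent uniform parents and constant error.

The main tool, built in Section 4, is an *amplifier*: a function that can be composed with itself without making any sign ambiguous, and that enlarges the fluctuations of its inputs while keeping their range. Section 5 iterates it. Iteration of a fixed gadget is familiar from Valiant's formulas for majority [16], but the gadget needed here cannot have the sign pattern of a formula. Like the Ramsey graphs of Erdős [7], its pattern is drawn at random.

Finally, Section 6 applies the amplifier to supermodular functions of very small amplitude, made from the random terms of Talagrand [14]. Hiding hard functions at small amplitude inside submodular and related classes is an idea from [9, 11]. The new step is to restore constant amplitude.

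## 2 Qualitative relations and signatures

Let $Y$ be a Boolean node with Boolean parents $X_1,\dots,X_k$. Its *table* is $\theta(x)=P(Y=1|X=x)$. Write $\Delta_i\theta$ for the change in $\theta$ when $x_i$ goes from 0 to 1.

The *influence* of $X_i$ is positive if $\Delta_i\theta\ge0$ everywhere. For $i\neq j$, fix the other parents and let $\theta^{00},\theta^{01},\theta^{10},\theta^{11}$ be the four remaining entries. The *additive synergy* of $X_i$ and $X_j$ is positive if we always have
$$\theta^{11}+\theta^{00}\ge\theta^{10}+\theta^{01}.$$
Their *product synergy* given $Y=1$ is positive if we always have
$$\theta^{11}\theta^{00}\ge\theta^{10}\theta^{01}.$$
The product synergy given $Y=0$ uses $1-\theta$ in place of $\theta$. Negative relations reverse the inequalities.

**Definition** A *signature* assigns $+$ or $-$ to every influence, every additive synergy, and every product synergy given each value of $Y$.

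A *sign matrix* is a symmetric matrix $\sigma$ with zero diagonal and entries $\pm1$ elsewhere. It defines a signature $\mathcal Q(\sigma)$ in which all influences are positive. For the pair $i,j$, the additive synergy and the product synergy given $Y=1$ have sign $\sigma_{ij}$, and the product synergy given $Y=0$ has sign $-\sigma_{ij}$.

**Example 1** In $\theta=1-(1-0.8x_1x_2)(1-0.5x_3)$, two causes act jointly and a third is an alternative to them. This table satisfies $\mathcal Q(\sigma)$ with $\sigma_{12}=1$ and $\sigma_{13}=\sigma_{23}=-1$.

We obtain tables from smooth functions. Subscripts on a scalar function denote partial derivatives.

**Definition** A smooth function $f$ on a box is *$\sigma$-strict* if, throughout the box, $f_i>0$ for all $i$ and $\sigma_{ij}f_{ij}\ge f_if_j$ for all $i\ne j$.

**Lemma 1** *If $f:[0,1]^k\to[-1,1]$ is $\sigma$-strict, then the table $\theta=1/2+f/8$ satisfies every inequality of $\mathcal Q(\sigma)$ strictly.*

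**Proof** We have $3/8\le\theta\le5/8$, $\theta_i>0$ and $\sigma_{ij}\theta_{ij}\ge8\theta_i\theta_j$. Hence the three mixed derivatives
$$\theta_{ij},\qquad(\ln\theta)_{ij}=\frac{\theta_{ij}-\theta_i\theta_j/\theta}{\theta},\qquad(\ln(1-\theta))_{ij}=-\frac{\theta_{ij}+\theta_i\theta_j/(1-\theta)}{1-\theta}$$
are nonzero, with signs $\sigma_{ij}$, $\sigma_{ij}$ and $-\sigma_{ij}$. Integrate over the edges and two-dimensional faces of the cube. □

## 3 Learning with a signature

From now on the parents are independent and uniform. Expectations and norms of functions of $x$ refer to this distribution on the vertices of the cube. A database has $N$ independent complete records. The *loss* of an estimate $\hat\theta$ is $\|\hat\theta-\theta\|_2^2$, the sum of quadratic losses divided by $2^k$.

**Definition** $N(\mathcal Q,\varepsilon)$ is the least $N$ for which some estimator has loss at most $\varepsilon$ with probability at least $2/3$, for every table satisfying the signature $\mathcal Q$.

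The estimator knows $\mathcal Q$, may be randomized, and has unlimited computing time.

The constrained IDM [6], with prior strength $s>0$, returns the set of estimates
$$\hat\theta(x)=\frac{s\,t(x)+N_1(x)}{s+N(x)},$$
where $t$ ranges over the tables satisfying $\mathcal Q$. Here $N(x)$ counts the records with $X=x$, and $N_1(x)$ counts those that also have $Y=1$. The following benchmarks are elementary or known in substance.

**Proposition 1** *Fix $\varepsilon>0$ and let $\mathcal Q$ be a signature.*

*(a) If $N\le2^{k-1}$, some estimate returned by the constrained IDM has loss at least $1/8$.*

*(b) $N(\mathcal Q,\varepsilon)\le2^{O(\sqrt k\log k)}$, and only the influences are needed for this.*

*(c) If all additive synergies have the same sign, then $N(\mathcal Q,\varepsilon)=O(\log k)$.*

**Proof** (a) The tables $t\equiv0$ and $t\equiv1$ satisfy every signature. At least half of the configurations are unobserved, and on them $\hat\theta=t$. Since $\theta^2+(1-\theta)^2\ge1/2$, the two losses add up to at least $1/4$.

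(b) We follow [5]. Let $c_J$ be the Fourier coefficients of $\theta$. Each $\Delta_i\theta$ has constant sign and magnitude at most 1, so
$$\sum_J|J|c_J^2=\frac14\sum_i\|\Delta_i\theta\|_2^2\le\frac14\sum_i|E\Delta_i\theta|=\frac12\sum_i|c_{\{i\}}|\le\frac{\sqrt k}2.$$
Discarding degrees above $d=\lceil3\sqrt k/\varepsilon\rceil$ costs at most $\varepsilon/6$. Each remaining coefficient has an unbiased empirical estimate with variance at most $1/N$. For $N\ge6(k+1)^d/\varepsilon$ the expected loss is at most $\varepsilon/3$, and Markov's inequality applies.

(c) Either $\theta$ or $1-\theta$ is submodular. By [10, Theorem 1.1], for $0<\delta<1/2$, a submodular function with values in $[0,1]$ is within $L^2$ distance $\delta$ of a $[0,1]$-valued function of $O(\delta^{-2}\log(1/\delta))$ variables. Rounding values gives a fixed list of $k^{O(1)}$ tables, one of which has loss at most $\varepsilon/2$. Least squares over this list succeeds with $O(\log k)$ records, by Hoeffding's inequality and a union bound. □

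Note that deterministic tables cannot give a large lower bound. Suppose a nonconstant monotone Boolean function has a minterm and a maxterm that share two variables $i,j$. Then $\Delta_i\Delta_j\theta$ takes both values $1$ and $-1$. If there is no such pair, the function is a read-once formula by Gurvich's theorem (see [12]), and there are only $2^{O(k\log k)}$ of those. The usual Boolean hard instances for monotone learning are thus unavailable.

## 4 An amplifier for qualitative relations

**Definition** An *amplifier* with $L$ inputs and *slope* $\gamma$ is a function $\Phi:[-1,1]^L\to[-1/2,1/2]$ that is $\sigma$-strict for some $\sigma$ and satisfies, for every $a$,
$$\Phi(0)=0,\qquad\Phi_a(0)=\gamma,\qquad\Phi_a\le1/2,\qquad|\Phi_{aa}|\le\Phi_a/2 .$$

For small independent inputs of equal variance, an amplifier multiplies the standard deviation by about $\gamma\sqrt L$. So we need $\gamma>L^{-1/2}$.

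This is a strong demand on $\sigma$. Suppose all pairs in a set $I$ have the same sign. Move the coordinates in $I$ together from 0 to 1 if that sign is positive, and from 0 to $-1$ otherwise. Along this path $\Phi_a\ge\gamma e^{-1/2}$ for $a\in I$, so the bound on $|\Phi|$ forces $|I|\le1/\gamma<\sqrt L$. In particular the positive pairs cannot form a perfect graph, as they do for a read-once formula.

We obtain slope $L^{-\alpha}$ for any fixed $\alpha\in(0,1)$. Put
$$S=\sum_az_a,\qquad u=\sigma z,\qquad q=\tfrac12z^{T}\sigma z,$$
so that $q_a=u_a$ and $q_{ab}=\sigma_{ab}$. The sum $S$ supplies the influences and $q$ supplies the synergies. We normalize them by a scale $M(z)$ that is small at the origin. This works in every coordinate $a$ for which $|u_a|$ is much smaller than $M$. Randomness of $\sigma$ lets us choose $M$ so that few coordinates are left over, and those are repaired separately.

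Throughout the section $L$ is large, $\ell$ is the multiple of 4 with $\ln L\le\ell<\ln L+4$, and
$$B=L^{\alpha/2},\qquad K=\ell^3,\qquad\eta=\ell^{-4},\qquad\nu=\ell^{-9},\qquad\tau=\ell^{-12},\qquad h=\ell^{40}.$$
We write $\tilde O(g)$ for a quantity of magnitude at most $\ell^Cg$ with $C$ constant, and $\partial^i$ for any partial derivative of order $i$. Constants may depend on $i$, and only boundedly many orders are used. All estimates are uniform over indices and over $z\in[-1,1]^L$. We fix a smooth nondecreasing function $\chi$ that is 0 on $(-\infty,1]$ and 1 on $[2,\infty)$.

Repairs have the form
$$\Gamma=\sum_cz_cU^c+\sum_{c<d}z_cz_dU^{cd},$$
where the coefficients are functions of $z$, with $U^{cd}=U^{dc}$ and $U^{cc}=0$. For all $a,b$, equal or not,
$$\Gamma_a=U^a+\sum_cz_c(U^c_a+U^{ac})+\sum_{c<d}z_cz_dU^{cd}_a,\tag{1}$$
$$\Gamma_{ab}=U^a_b+U^b_a+U^{ab}+\sum_cz_c(U^c_{ab}+U^{ac}_b+U^{bc}_a)+\sum_{c<d}z_cz_dU^{cd}_{ab}.\tag{2}$$
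In every application, all but $\tilde O(1)$ coefficients vanish in a neighbourhood of any given point. Since $|z_c|\le1$, the sums in (1) and (2) then cost only a factor $\tilde O(1)$.

### 4.1 A random sign matrix

**Lemma 2** *There is a sign matrix $\sigma$ with the following property. For every $y\in[-1,1]^L$ with $\sum_c|y_c|\le h$, there is a set $I$ of at most $h/2$ indices such that*
$$\Big|\sum_cy_c\sigma_{ca}\Big|\le\tau h\ \text{ for }a\notin I,\qquad\Big|\sum_cy_c\sigma_{ca}\sigma_{cb}\Big|\le\tau h\ \text{ for distinct }a,b\text{ not both in }I.$$

**Proof** Choose $\sigma$ uniformly, and add a column $\sigma_{c0}=1$. Given $y$, form a graph on $\{0,\dots,L\}$ by joining $a\ne b$ when $|\sum_cy_c\sigma_{ca}\sigma_{cb}|>\tau h$. Let $n=\ell^{27}$. If this graph contains no forest with $n$ edges, it has fewer than $2n\le h/2$ non-isolated vertices, and these give $I$.

Otherwise there are a forest with $n$ edges and signs $e_{ab}$ on its edges such that
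$$\sum_{ab}e_{ab}\sum_cy_c\sigma_{ca}\sigma_{cb}>\tau hn.$$
By linearity we may take $y$ to be an extreme point, with entries in $\{0,\pm1\}$ and at most $h$ of them nonzero. Deleting the indices $c$ that are endpoints of forest edges changes the sum by at most $2n^2\le\tau hn/2$.

For fixed $y$ and a fixed signed forest, at most $hn$ terms remain. They are independent uniform signs, because a forest has no cycles. By Hoeffding's inequality their sum exceeds $\tau hn/2$ with probability at most $\exp(-\tau^2hn/8)=\exp(-\ell^{43}/8)$. The number of choices is at most $(2L+1)^h(2(L+1)^2)^n=\exp(O(\ell^{41}))$, so a union bound finishes the proof. □

Fix such a matrix. The next function detects that many entries of $u$ exceed $t$, while changing at a rate much smaller than $1/t$.

**Lemma 3** *For each $t\ge\sqrt B$ there is a smooth function $D=D^t$ such that:*

*(a) $D(0)=0$, and $D(z)=1$ whenever at least $4h$ indices have $|u_c|\ge t$;*

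*(b) $|D|\le2$ and $\partial^iD=\tilde O(t^{-i})$;*

*(c) $D_a=O(\nu/t)$ for all $a$, and $D_{ab}=O(\nu/t^2)$ for all $a\ne b$.*

**Proof** Let $\lambda(v)=1/(1+e^{-v})$ and $\varphi(v)=\lambda(\ell(v-1))+\lambda(-\ell(v+1))$. Then $0<\varphi\le2$, $\varphi(0)\le2/L$, and $\varphi(v)\ge1/2$ for $|v|\ge1$. Also $|\varphi^{(i)}|=O(\ell^i\varphi)$, with constant 1 for $i=1,2$. Put
$$F=\chi\Big(\frac1h\sum_c\varphi(u_c/t)\Big).$$
This function satisfies (a), and all its derivatives vanish at the points mentioned there.

Derivatives of $F$ can be nonzero only where $\sum_c\varphi(u_c/t)\le2h$. It follows that $\partial^iF=\tilde O(t^{-i})$. At such a point, apply Lemma 2 to the vectors with entries $\varphi'(u_c/t)/(2\ell)$ and $\varphi''(u_c/t)/(2\ell^2)$. Let $I$ be the union of the two resulting sets; at other points let $I$ be empty. The chain rule gives $F_a=O(\ell\tau/t)=o(\nu/t)$ for $a\notin I$. It also gives $F_{ab}=O(\ell^2\tau/t^2)=o(\nu/t^2)$ for distinct $a,b$ not both in $I$.

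We remove the exceptions in two steps. Let $\omega(v)=v\chi(|v|)$. This function vanishes on $[-1,1]$, has bounded derivatives, and satisfies $|v-\omega(v)|\le2$. First put
$$U^a=\frac\nu t\,\omega\Big(\frac{tF_a}\nu\Big),\qquad H=F-\sum_az_aU^a.$$
We have $\partial^iU^a=\tilde O(t^{-1-i})$, and $U^a$ vanishes near $z$ unless $a\in I$. Hence $H=F+\tilde O(1/t)$ and $\partial^iH=\tilde O(t^{-i})$. By (1) and (2),
$$H_a=F_a-U^a+\tilde O(t^{-2})=O(\nu/t),\qquad H_{ab}=O(|F_{ab}|)+\tilde O(t^{-3}).$$

Next put, for $a\neq b$,
$$U^{ab}=\frac\nu{t^2}\,\omega\Big(\frac{t^2H_{ab}}\nu\Big),\qquad D=H-\sum_{a<b}z_az_bU^{ab}.$$
We have $\partial^iU^{ab}=\tilde O(t^{-2-i})$, and $U^{ab}$ vanishes near $z$ unless $a,b\in I$. This gives (b). By (1) and (2),
$$D_a=H_a+\tilde O(t^{-2}),\qquad D_{ab}=H_{ab}-U^{ab}+\tilde O(t^{-3}),$$
which gives (c). Both repairs vanish wherever all derivatives of $F$ do, so (a) is preserved. □

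### 4.2 A scale and a first approximation

Let $\mathcal V$ consist of the $L$ functions $u_c$ and the functions $4tD^t/\eta$, for the powers of two $t\in[\sqrt B,L]$. By Lemma 3, each $V\in\mathcal V$ satisfies
$$|V_a|\le1,\qquad|VV_{ab}|\le1\ \ (a\ne b),\qquad|V|^{i-1}\partial^iV=\tilde O(1)\ \ (i\ge1).\tag{3}$$
Define
$$M=\Big(B^\ell+(100S)^\ell+(Kq)^{\ell/2}+\sum_{V\in\mathcal V}V^\ell\Big)^{1/\ell}.$$
Then $M(0)=B\le M=\tilde O(L)$ and $|u_c|\le M$. The ratios $\xi=100S/M$ and $\zeta=Kq/M^2$ lie in $[-1,1]$. Since $|\mathcal V|\le2L$, Hölder's inequality gives
$$\sum_{V\in\mathcal V}|V/M|^{\ell-i}\le(2L)^{i/\ell}\le3^i.\tag{4}$$

At a given point, call the index $a$ *heavy* if $|u_a|\ge\eta M$ and *light* otherwise. Call it *moderate* if $|u_a|\le2\eta M$. Light indices are moderate.

**Lemma 4** *At every point, fewer than $4h$ indices have $|u_c|\ge\eta M/2$. Moreover $\partial^iM=\tilde O(M^{1-i})$. For moderate $a$, and for moderate $b\ne a$,*
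$$|M_a-100\xi^{\ell-1}|\le4,\qquad M_{ab}=\frac{\zeta^{\ell/2-1}K\sigma_{ab}}{2M}+O(\ell/M).$$

**Proof** Take the power of two $t$ with $t\le\eta M/2<2t$. It exceeds $\sqrt B$. If $4h$ indices had $|u_c|\ge\eta M/2$, then $t\le L$ and $D^t=1$. This would give $M\ge4t/\eta>M$.

By (3), $\partial^i(V^\ell)=\tilde O(|V|^{\ell-i})$. Together with (4), $|Kq|\le M^2$ and $|q_a|\le M$, this gives $\partial^i(M^\ell)=\tilde O(M^{\ell-i})$. The chain rule then gives the bound on $\partial^iM$.

Differentiating once,
$$M_a=100\xi^{\ell-1}+\zeta^{\ell/2-1}\frac{Ku_a}{2M}+\sum_V(V/M)^{\ell-1}V_a.$$
For moderate $a$ we have $K|u_a|/M\le2/\ell$, and the last sum has magnitude at most 3. Differentiating twice,
$$\begin{aligned}MM_{ab}={}&\tfrac12\zeta^{\ell/2-1}K\sigma_{ab}+(\ell-1)(10^4\xi^{\ell-2}-M_aM_b)+\tfrac{\ell-2}4\,\zeta^{\ell/2-2}\frac{K^2u_au_b}{M^2}\\&+\sum_V(V/M)^{\ell-2}\big((\ell-1)V_aV_b+VV_{ab}\big).\end{aligned}$$
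By (3) and (4), everything after the first term is $O(\ell)$. □

Now put
$$T=100SM+Kq,\qquad W=M^2/\ell,\qquad R=\sqrt{T^2+W^2},\qquad\Psi=\frac{T\ln R}R.$$

**Lemma 5** *We have $\partial^i\Psi=\tilde O(M^{-i})$ for $i\ge0$. For moderate $a$, and for moderate $b\ne a$,*
$$1/M\le\Psi_a\le\ell^3/M,\qquad\sigma_{ab}\Psi_{ab}\ge1/M^2.$$
*Also $\Psi(0)=0$, and $\Psi_a(0)$ does not depend on $a$.*

**Proof** Since $T=M^2(\xi+\zeta)$, we have $M^2/\ell\le R\le3M^2$ and $1\le\ln R=O(\ell)$. Write $\Psi=\psi(T,W)$. Derivatives of $\psi$ of order $j$ are $O(\ell/R^j)$, while $\partial^iT$ and $\partial^iW$ are $\tilde O(M^{2-i})$. This proves the first claim.

Direct calculation gives
$$\psi_T=\frac{T^2+W^2\ln R}{R^3},\qquad\psi_W=\frac{TW(1-\ln R)}{R^3}.$$
Thus $1/(3M^2)\le1/R\le\psi_T=O(\ell^2/M^2)$. The inequality between arithmetic and geometric means gives $|\psi_W|\le\frac12\sqrt{\ln R}\,\psi_T=O(\sqrt\ell\,\psi_T)$.

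For moderate indices, Lemma 4 yields $-4\le\xi M_a\le104$, and therefore
$$T_a=M(100+\xi M_a+Ku_a/M)\in[95M,205M],$$
$$\sigma_{ab}T_{ab}=K\big(1+\tfrac12\xi\zeta^{\ell/2-1}\big)+O(\ell)\ge K/2-O(\ell).$$
It also yields $W_a=O(M/\ell)$ and $W_{ab}=O(K/\ell)$. Hence $\Psi_a=\psi_T\,(T_a+O(M/\sqrt\ell))$ lies in the stated interval.

The terms of $\Psi_{ab}$ that contain second derivatives of $\psi$ are $O(\ell M^2/R^2)=O(\ell^2\psi_T)$. Since $K=\ell^3$,
$$\sigma_{ab}\Psi_{ab}\ge\psi_T\big(K/2-O(K/\sqrt\ell)-O(\ell^2)\big)\ge1/M^2.$$
At the origin, $T=0$, $\psi_W=0$ and $T_a=100B$. This proves the last claim. □

### 4.3 Repairing the heavy coordinates

**Theorem 1** *For every $\alpha\in(0,1)$ and all sufficiently large $L$, there is an amplifier with $L$ inputs and slope at least $L^{-\alpha}$.*

**Proof** We first prescribe the gradient that we want. Put $\rho=\ell^3/B$, $r_a=u_a/(\eta M)$ and
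$$G^a=\big(1-\chi(r_a)-\chi(-r_a)\big)\Psi_a+\chi(r_a)\,\rho\ln u_a+\chi(-r_a)\,\frac\eta{|u_a|}.\tag{5}$$
A term with weight zero is omitted. The first term occurs only for moderate $a$, and the others only for $\eta M\le|u_a|\le\min(M,L)$. So $G^a$ is smooth, it equals $\Psi_a$ near any point where $a$ is light, and
$$\eta/M\le G^a\le\ell\rho\le1,\qquad\partial^iG^a=\tilde O(B^{-1}M^{-i}).\tag{6}$$

We claim that, for every $a$ and every light $b\ne a$,
$$\sigma_{ab}G^a_b\ge\frac{G^a}{\ell^3M}.\tag{7}$$
Each of the three functions averaged in (5) satisfies this inequality where its weight is positive. For $\Psi_a$ this follows from Lemma 5. For the other two, the derivatives multiplied by $\sigma_{ab}$ are $\rho/u_a$ and $\eta/u_a^2$, and we use $|u_a|\le M$ and $\ln|u_a|\le\ell$.

The weights have nonzero derivatives only when $1<|r_a|<2$. There $\partial r_a/\partial z_b=(\sigma_{ab}-\eta r_aM_b)/(\eta M)$ has sign $\sigma_{ab}$, because $|M_b|\le104$. There we also have
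$$\eta/|u_a|\le1/M\le\Psi_a\le\rho\le\rho\ln|u_a|.$$
Increasing $r_a$ thus shifts weight to a larger function, so the derivatives of the weights contribute with sign $\sigma_{ab}$. This proves (7).

Now let $\kappa=B^{-1/2}$ and define
$$U^a=G^a-\Psi_a,\qquad U^{ab}=\kappa\,\sigma_{ab}\,\chi(2|r_a|)\,\chi(2|r_b|)\,\big(G^aG^b+1/M\big),$$
$$\Xi=\Psi+\sum_cz_cU^c+\sum_{c<d}z_cz_dU^{cd}.$$
A coefficient vanishes near $z$ unless all its indices have $|u_c|\ge\eta M/2$. By Lemma 4 there are fewer than $4h$ such indices. By (6),
$$\partial^iU^c=\tilde O(B^{-1}M^{-i}),\qquad\partial^iU^{cd}=\tilde O(\kappa B^{-1}M^{-i}),\qquad U^{ac}=\tilde O(\kappa G^a).$$
Equations (1) and (2) now give, for all $a,b$,
$$\Xi=\tilde O(1),\qquad\Xi_a=(1+o(1))\,G^a,\qquad\Xi_{ab}=U^{ab}+\tilde O\Big(\frac1{BM}\Big).\tag{8}$$
In particular $\Xi_{aa}=o(G^a)$.

It remains to show that
$$\sigma_{ab}\Xi_{ab}\ge\kappa G^aG^b\quad\text{for }a\ne b.\tag{9}$$
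If both indices are heavy, then $\sigma_{ab}U^{ab}=\kappa G^aG^b+\kappa/M$. The term $\kappa/M$ absorbs the error in (8), and (9) follows.

Otherwise assume, by symmetry, that $b$ is light. Then $U^b$ vanishes near $z$, so (2) becomes
$$\Xi_{ab}=G^a_b+U^{ab}+\sum_cz_c(U^{ac}_b+U^{bc}_a)+\tilde O\Big(\frac1{BM^2}\Big).$$
The term $U^{ab}$ is zero or has sign $\sigma_{ab}$. The product rule and (6) give
$$U^{ac}_b=\kappa\,\tilde O\big(|G^a_b|+G^a/M+1/M^2\big).$$
Since $G^b=\Psi_b$ near $z$, they also give $U^{bc}_a=\tilde O(\kappa/M^2)$. By (6) and (7), $|G^a_b|\ge G^a/(\ell^3M)\ge\eta/(\ell^3M^2)$. So the sum and the final error term are both $o(|G^a_b|)$. Using $G^b\le\ell^3/M$, we obtain
$$\sigma_{ab}\Xi_{ab}\ge\frac{G^a}{2\ell^3M}\ge\frac{G^aG^b}{2\ell^6}\ge\kappa G^aG^b.$$

Finally, put $\Phi=\kappa\Xi/2$. By (8) and (9), $\Phi$ is $\sigma$-strict. By (6) and (8), $|\Phi|\le1/2$, $\Phi_a\le1/2$ and $|\Phi_{aa}|\le\Phi_a/2$. All repairs vanish near the origin. Lemma 5 therefore gives $\Phi(0)=0$ and a common slope $\gamma\ge\kappa/(2B)=L^{-3\alpha/4}/2\ge L^{-\alpha}$. □

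## 5 Iterating the amplifier

Fix $\alpha\le1/8$, a large $L$, and an amplifier $\Phi$ from Theorem 1. From now on these are constants. The *gain* $A=\gamma\sqrt L\ge L^{1/2-\alpha}$ satisfies $A\ge2$ and $A^4\ge2L$.

Take a complete $L$-ary tree of depth $d$. At each leaf $j$ place a smooth function $f^j$ with mean zero and values in $[-1,1]$, defined on the unit cube of its own block of variables. Each internal node applies $\Phi$ to its children and subtracts the mean. Every node then has mean zero and values in $[-1,1]$. Let $F$ be the function at the root. The tree only defines a function; it adds no nodes to the network.

**Lemma 6** *There is a constant $C\ge1$, depending only on $\Phi$, such that:*

*(a) If each leaf is strict for some sign matrix, then $F$ is strict for a sign matrix determined by those matrices, $\Phi$ and the tree.*

*(b) If $\|f^j\|_4\le s_0$ for every leaf and $s=A^ds_0\le1/C$, then*
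$$\Big\|F-\gamma^d\sum_jf^j\Big\|_2\le Cs^2.$$

**Proof** We use induction on height. Consider a node $H$ with children $H^1,\dots,H^L$.

(a) For a variable $i$ below child $a$, we have $H_i=\Phi_aH^a_i>0$. If $j$ is below another child $b$, then $\sigma_{ab}H_{ij}=\sigma_{ab}\Phi_{ab}H^a_iH^b_j\ge H_iH_j$. If $i\ne j$ are both below child $a$, where their sign is $e$, then
$$eH_{ij}\ge(\Phi_a-|\Phi_{aa}|)H^a_iH^a_j\ge\tfrac12\Phi_aH^a_iH^a_j\ge\Phi_a^2H^a_iH^a_j=H_iH_j.$$

(b) By Taylor's theorem there is $C_0\ge1$ with $|\Phi(z)-\gamma\sum_az_a|\le C_0\sum_az_a^2$ on the cube. Put $C_1=16L^3$, $C=C_0C_1L$ and $s_i=A^is_0$. For a node $H$ at height $i$, let $\Lambda$ be $\gamma^i$ times the sum of the leaves below it. Independence gives $\|\Lambda\|_2\le s_i$. We prove
$$\|H-\Lambda\|_2\le Cs_i^2,\qquad E[H^4]\le C_1^2s_i^4.\tag{10}$$
These bounds hold at the leaves. As $s_i\le1/C$, the first implies $\|H\|_2\le2s_i$.

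Suppose the children of $H$ satisfy (10) at height $i$. Since $|\Phi(z)|\le\frac12\sum_a|z_a|$, and centering at most doubles a norm, $E[H^4]\le E[(\sum_a|H^a|)^4]$. Expand the power. The $L$ pure terms are each at most $C_1^2s_i^4$. Each mixed term is at most $16C_1s_i^4$, by independence and $E|H^a|^3\le\|H^a\|_4^2\|H^a\|_2$. Hence
$$E[H^4]\le(LC_1^2+16L^4C_1)s_i^4=2LC_1^2s_i^4\le C_1^2s_{i+1}^4.$$

The errors $H^a-\Lambda^a$ of the children are independent and have mean zero. So $\gamma$ times their sum has $L^2$ norm at most $ACs_i^2$. The Taylor remainder has $L^2$ norm at most $C_0LC_1s_i^2=Cs_i^2$, and centering does not increase this norm. Thus
$$\|H-\Lambda\|_2\le(A+1)Cs_i^2\le Cs_{i+1}^2.\qquad\square$$

**Example 2** Let $k=L^d$ and $s=1/(2C)$, and take the leaves $f^j=sA^{-d}(2x_j-1)$. Then $F$ is within distance $s/2$ of $s\sum_j(2x_j-1)/\sqrt k$. The table $\theta=1/2+F/8$ satisfies a signature, and $\sum_jE\Delta_j\theta\ge s\sqrt k/8$. This is the largest order that monotonicity permits, by the proof of Proposition 1(b). For a monotone table whose additive synergies share one sign, telescoping bounds the same sum by 2.

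## 6 A lower bound for every learning method

### 6.1 Hard functions of small amplitude

**Lemma 7** *There are absolute constants $c_2,C_2>0$ with the following property. For every large integer $w$, with $m=w^2$, there is an index set $\mathcal R$ with $\log_2|\mathcal R|\ge c_22^w$. For every $m'\ge m$ there are functions $f^r:[0,1]^{m'}\to[-1,1]$, $r\in\mathcal R$, that have mean zero, are strict for the all-positive sign matrix, and satisfy*
$$f^r_i\le1,\qquad\|f^r\|_4\le C_2/m^2,\qquad\|f^r-f^{r'}\|_2\ge c_2/m^2\quad(r\ne r').$$

**Proof** Divide the first $m$ variables into $w$ groups of size $w$. Let $|x|$ count the ones among these variables, and $|x^g|$ the ones in group $g$. Draw $n=2^w$ independent *terms*, each a product of one uniformly chosen variable from every group. For fixed $x$, the number $Z(x)$ of satisfied terms is binomial with mean
$$\mu(x)=\prod_g\frac{2|x^g|}w\le\exp\Big(\frac{2|x|-m}w\Big).$$
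Over uniform $x$ we have $E\mu=1$ and $E\mu^2=(1+1/w)^w\le e$. Hoeffding's lemma gives $E\mu^4\le e^8$. Put $t=\lfloor m/2+w\ln w\rfloor$, so that $P(|x|>t)\le\exp(-2\ln^2w)$.

We need three properties of the terms.

1. $Z(x)\le6m$ whenever $|x|\le t$. At such a point $\mu\le m$, so the failure probability is at most $(e/6)^{6m}\le2^{-6m}$. By a union bound the property holds with probability $1-o(1)$.

2. $\|Z\|_4=O(1)$. The fourth moment of the binomial variable is $O(1+\mu^4)$. By Markov's inequality the property holds with probability at least $0.99$.

3. $P(Z(x)=1)\ge0.03$ for uniform $x$. The expectation of this probability over the terms is $E[\mu(1-\mu/n)^{n-1}]$. Jensen's inequality for the measure with density $\mu$ bounds it below by $(1-e/n)^{n-1}\ge0.06$. So the property holds with probability at least $0.03$.

Fix terms with all three properties. Let $\Omega_j$ be the event that term $j$ is the only one satisfied. These events are disjoint and each has probability at most $1/n$. Hence at least $0.02n$ of them have probability at least $0.01/n$. Split the corresponding indices into sets $J$ and $J'$, each of size at least $n/200$. The Varshamov–Gilbert bound [15, Lemma 2.9] gives a family $\mathcal R$ of at least $2^{|J|/8}$ subsets of $J$ whose pairwise symmetric differences have size at least $|J|/8$.

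For $r\in\mathcal R$, let $Z^r$ be the sum of the terms in $r$, and put
$$H^r(x)=\begin{cases}Z^r(x),&|x|\le t,\\12m(|x|-t),&|x|>t.\end{cases}$$
This function is monotone, with values in $[0,6m^2]$, and $\|H^r\|_4=O(1)$. It also satisfies $\Delta_i\Delta_jH^r\ge0$ on every two-dimensional face:

- If the top of the face has level at most $t$, each term satisfies the inequality.
- If the top has level $t+1$, its value is $12m$ and the two middle values are at most $6m$.
- If the top has level $t+2$, its value is $24m$ and the two middle values are $12m$.
- On higher faces the function is affine.

Let $g^r$ be the multilinear extension of $(H^r+\frac1{m'}\sum_{i\le m'}x_i)/(7m^2)$. Then $0\le g^r\le1$, $0<g^r_i\le1$ and $g^r_{ij}\ge0$. Let $f^r$ be $(g^r+(g^r)^2)/8$ minus its mean. We have $0<f^r_i\le3g^r_i/8$ and $f^r_{ij}\ge g^r_ig^r_j/4\ge f^r_if^r_j$. So $f^r$ is strict, and $\|f^r\|_4=O(m^{-2})$.

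Compare the functions for $r\ne r'$ before centering, at points with $|x|\le t$. They agree on $\Omega_j$ for $j\in J'$. They differ by at least $1/(56m^2)$ on $\Omega_j$ for $j$ in the symmetric difference of $r$ and $r'$. Both events have probability bounded below by an absolute constant. So the difference has standard deviation $\Omega(m^{-2})$, as required. □

### 6.2 From small amplitude to constant error

**Theorem 2** *For every $\beta\in(0,1/10)$ there is $\varepsilon>0$ such that, for all sufficiently large $k$, some $k\times k$ sign matrix $\sigma$ has*
$$N(\mathcal Q(\sigma),\varepsilon)\ge2^{k^\beta}.$$
*The bound holds even if the estimator chooses the parent configuration of each record adaptively. It also holds under the promise that the table has entries in $[3/8,5/8]$, satisfies every relation strictly, and has $\Delta_i\theta\le\delta_k$ for all $i$, for a certain sequence $\delta_k\to0$.*

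**Proof** Choose $\beta'\in(\beta,1/10)$, and then $\alpha\in(0,1/8]$ so small that
$$\beta'\Big(2+\frac8{1-2\alpha}\Big)<1.$$
Fix $\Phi$, $L$, $A$ and $C$ as in Section 5. Put
$$w=\lceil k^{\beta'}\rceil,\qquad m=w^2,\qquad s_0=C_2/m^2,\qquad s^*=\min\Big\{\frac1C,\frac{c_2}{4CC_2}\Big\}.$$
Let $d$ be the largest integer with $s=A^ds_0\le s^*$. Then $s>s^*/A$, and $d\to\infty$ with $k$. Since $A\ge L^{1/2-\alpha}$,
$$mL^d\le m\,(A^d)^{2/(1-2\alpha)}=O\big(w^{2+8/(1-2\alpha)}\big)=o(k).$$
So we can divide the parents into $L^d$ blocks of at least $m$ variables each.

For $r\in\mathcal R$, place the function $f^r$ of Lemma 7 on every block. Let $F^r$ be the root of the tree, and put $\theta^r=1/2+F^r/8$. By Lemmas 6(a) and 1, all these tables strictly satisfy one signature $\mathcal Q(\sigma)$, and their entries lie in $[3/8,5/8]$. The chain rule gives $\Delta_i\theta^r\le2^{-d}$, which serves as $\delta_k$.

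The blocks are independent and the leaves have mean zero. Hence, for $r\ne r'$, the linear approximations in Lemma 6(b) are at distance at least $A^dc_2/m^2=c_2s/C_2$. It follows that
$$\|\theta^r-\theta^{r'}\|_2\ge\frac18\Big(\frac{c_2s}{C_2}-2Cs^2\Big)\ge\frac{c_2s^*}{16AC_2}.$$
The right side does not depend on $k$; call it $3\sqrt\varepsilon$. No estimate has loss at most $\varepsilon$ for two different tables $\theta^r$.

Draw $r$ uniformly. Condition on the estimator's random choices and, if they are sampled, on the parent configurations. All of these are independent of $r$. The estimate is then a function of the $N$ observed values of $Y$, even when configurations are chosen adaptively. It has at most $2^N$ possible values, so it succeeds with probability at most $2^N/|\mathcal R|$. Success probability $2/3$ therefore requires $N\ge c_22^w-1\ge2^{k^\beta}$. □

The bound extends to set-valued estimates. Suppose a method returns, with probability at least $2/3$, a set that contains the true table and has $L^2$ diameter at most $\sqrt\varepsilon$. Any member of that set is then a successful point estimate, so the method needs $2^{k^\beta}$ records. This covers every replacement of the constrained IDM by another set of priors.

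Finer qualitative statements do not separate the tables $\theta^r$ either. Their inequalities are strict in every context, so they have the same situational signs. For any fixed positive cut-off and large $k$, all their influences are weak.

## 7 Conclusion

We have obtained two results on the reach of qualitative information.

First, there are bounded functions that amplify small fluctuations while preserving signed influences and synergies. Their sign patterns cannot contain large sets of equal signs, which explains why the phenomenon does not appear for submodular or supermodular functions.

Second, a complete and correct signature can leave a table with $k$ independent uniform parents needing $2^{k^\beta}$ records, for any $\beta<1/10$ and a small constant error that depends on $\beta$. The order-$2^k$ requirement of the constrained IDM can thus be reduced to $2^{k^{\Theta(1)}}$, and in the worst case no further.

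We have not determined the optimal exponent, which lies between $1/10$ and $1/2$. The result is also asymptotic: the amplifier has a very large constant size, and $\varepsilon$ is correspondingly small. It remains open which signatures permit learning from polynomially many records. Those whose positive additive synergies form a perfect graph are natural candidates, since they admit no amplifier with gain above 1.

## References

[1] E. E. Altendorf, A. C. Restificar and T. G. Dietterich. Learning from sparse data by exploiting monotonicity constraints. *UAI*, 2005.

[2] M.-F. Balcan and N. J. A. Harvey. Submodular functions: learnability, structure, and optimization. arXiv:1008.2159.

[3] G. Biau. Influence as soft sparsity: estimation of monotone functions on $\{0,1\}^d$. arXiv:2605.19648.

[4] A. Blum, C. Burch and J. Langford. On learning monotone Boolean functions. *FOCS*, 1998.

[5] N. H. Bshouty and C. Tamon. On the Fourier spectrum of monotone functions. *Journal of the ACM*, 43, 1996.

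[6] C. P. de Campos and F. G. Cozman. Belief updating and learning in semi-qualitative probabilistic networks. *UAI*, 2005. arXiv:1207.1367.

[7] P. Erdős. Some remarks on the theory of graphs. *Bulletin of the AMS*, 53, 1947.

[8] A. Feelders and L. C. van der Gaag. Learning Bayesian network parameters under order constraints. *International Journal of Approximate Reasoning*, 42, 2006.

[9] V. Feldman, P. Kothari and J. Vondrák. Representation, approximation and learning of submodular functions using low-rank decision trees. arXiv:1304.0730.

[10] V. Feldman and J. Vondrák. Optimal bounds on approximation of submodular and XOS functions by juntas. arXiv:1307.3301.

[11] V. Feldman and J. Vondrák. Tight bounds on low-degree spectral concentration of submodular and XOS functions. arXiv:1504.03391.

[12] M. Karchmer, N. Linial, I. Newman, M. Saks and A. Wigderson. Combinatorial characterization of read-once formulae. *Discrete Mathematics*, 114, 1993.

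[13] S. Mathur, A. Antonucci and S. Natarajan. Learning credal conditional probability tables with qualitative knowledge. 2024.

[14] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16, 1996.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5, 1984.

[17] M. P. Wellman. Fundamental concepts of qualitative probabilistic networks. *Artificial Intelligence*, 44, 1990.

[18] M. P. Wellman and M. Henrion. Explaining "explaining away". *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 15, 1993.

[19] F. Wittig and A. Jameson. Exploiting qualitative knowledge in the learning of conditional probabilities of Bayesian networks. *UAI*, 2000.
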